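# A SHORT SELF-CONTAINED PROOF OF KALMOUN'S EXTENSION OF KY FAN'S MINIMAX INEQUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kalmoun extended Ky Fan's minimax inequality to bifunctions that are transfer lower semicontinuous on polytopes, under a KKM-type condition, a closedness condition along segments and an inf-compactness condition. We give a short proof of this theorem under its original hypotheses. Beyond elementary compactness, the only result quoted is Stokes' formula on a simplex. No fixed point theorem, KKM theorem, subdivision or approximation is used.

*Key words and phrases:* Ky Fan's minimax inequality, equilibrium problems, transfer semicontinuity, KKM maps, Stokes' formula.

*2020 Mathematics Subject Classification.* 49J35, 47J20.

## 1. INTRODUCTION

Given a convex set $C$ and a bifunction $\phi:C\times C\to\mathbb R$, consider the problem

$$\text{(P)}\qquad\text{find }\bar y\in C\text{ such that }\phi(x,\bar y)\le 0\text{ for all }x\in C.$$

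Up to a sign and the order of the variables, this is the equilibrium problem of Blum and Oettli [1]. The basic existence result is Ky Fan's minimax inequality [7]. Its hypotheses were relaxed by Brézis, Nirenberg and Stampacchia [2], Tian [15], and Chowdhury and Tan [5]. The main theorem of Kalmoun [8, Theorem 3.2] combines these relaxations. The results of [8] on saddle points, mixed equilibria and hemivariational inequalities all derive from it.

The aim of this note is to prove that theorem directly. If (P) has no solution, compactness yields finitely many balls covering a polytope. One explicit formula turns these balls into $C^2$ functions on a simplex, and a telescoping use of Stokes' formula shows that such functions cannot exist.

Section 2 fixes the terminology. Section 3.1 reviews the earlier proofs and carries out the integral computation. Section 3.2 proves the theorem.

## 2. DEFINITIONS AND NOTATIONS

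Throughout, $C$ is a nonempty convex subset of a real topological vector space $X$, which need not be Hausdorff or locally convex. We write $\mathcal F(C)$ for the family of nonempty finite subsets of $C$, $\operatorname{co}$ for convex hull, $[x,y]$ for $\operatorname{co}\{x,y\}$, and $\operatorname{cl}_C$ for closure in $C$.

A bifunction $\phi$ is *transfer lower semicontinuous in $y$ on* $B\subset C$ if, whenever $x,y\in B$ and $\phi(x,y)>0$, there is $a\in B$ such that $\phi(a,\cdot)>0$ on a neighborhood of $y$ in $B$. A function $h:C\to\mathbb R$ is *inf compact* if $\operatorname{cl}_C\{y\in C:h(y)\le0\}$ is compact.

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, with coordinates $t_0,\dots,t_n$. Let $\Delta_k$ be the oriented simplex $[e_0,\dots,e_k]$. Stokes' formula [14, Theorem 10.33] states that, for $1\le k\le n$ and a $(k-1)$-form $\alpha$ of class $C^1$ near $\Delta_k$,

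$$\int_{\Delta_k}d\alpha=\sum_{i=0}^k(-1)^i\int_{[e_0,\dots,\widehat{e_i},\dots,e_k]}\alpha. \tag{2.1}$$

The hat marks an omitted vertex, and the integral of a $0$-form over a point is its value there. This formula is a consequence of Fubini's theorem and the fundamental theorem of calculus. An identity between forms *on* a simplex always refers to vectors tangent to that simplex.

## 3. KY FAN'S MINIMAX INEQUALITY

### 3.1. A Calculus Result

In [8], the minimax inequality is deduced from an intersection lemma for set-valued maps. That lemma is proved by applying Fan's KKM lemma [6] to closures, removing the closures, and referring to [5] for the rest of the argument. Fan's lemma rests on the KKM theorem [10], which in turn comes from Sperner's lemma, arbitrarily fine triangulations and a passage to the limit. Petri and Voorneveld [13] dispense with the triangulations, but still need a combinatorial lemma and the limit.

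Another route, due to Browder [3], uses a partition of unity and Brouwer's theorem. The usual analytic proof of Brouwer's theorem passes to a ball, approximates the map by a smooth one, constructs a retraction, and integrates a Jacobian. For integral arguments of this kind see [4, 9, 11], and for a related volume proof of Sperner's lemma see [12].

Of these steps we keep only the integration, in the following form. The statement is a known one, since face-preserving continuous self-maps of a simplex are onto. We prove it from (2.1) alone.

**Lemma 3.1.** *Let $w_0,\dots,w_n\in C^2(\mathbb R^{n+1})$. Suppose that on $\Delta_n$ these functions are nonnegative, have no common zero, and satisfy $w_i(t)=0$ whenever $t_i=0$. Then they are all positive at some point of $\Delta_n$.*

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Near $\Delta_n$, put $p_i=w_i/(w_0+\dots+w_n)$ and

$$\alpha_0=p_0^{\,n+1},\qquad \alpha_k=p_0^{\,n+1-k}\,dp_1\wedge\dots\wedge dp_k\quad(1\le k\le n).$$

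On $\Delta_k$ we have $p_0+\dots+p_k=1$, so $dp_0=-dp_1-\dots-dp_k$ and hence

$$d\alpha_{k-1}=(-1)^k(n+2-k)\,\alpha_k .$$

For $i<k$, the form $\alpha_{k-1}$ vanishes on the facet $t_i=0$ of $\Delta_k$, because $p_i$ and $dp_i$ do. The remaining facet is $\Delta_{k-1}$, so (2.1) gives

$$(n+2-k)\int_{\Delta_k}\alpha_k=\int_{\Delta_{k-1}}\alpha_{k-1}.$$

Since $\alpha_0(e_0)=1$, it follows that $\int_{\Delta_n}\alpha_n\ne0$.

Thus $\alpha_n=p_0\,dp_1\wedge\dots\wedge dp_n$ is nonzero on $\Delta_n$ at some relative interior point. At that point $p_0>0$. Also $p_1,\dots,p_n>0$ there, because a nonnegative function has zero differential at an interior zero. □

### 3.2. The General Existence Result

The following is [8, Theorem 3.2], with its hypotheses unchanged.

**Theorem 3.2.** *Let $\phi,\psi:C\times C\to\mathbb R$ satisfy:*

(A1) *for $x,y\in C$, if $\psi(x,y)\le0$ then $\phi(x,y)\le0$;*

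(A2) *$\min_{x\in A}\psi(x,y)\le0$ for all $A\in\mathcal F(C)$ and $y\in\operatorname{co}A$;*

(A3) *$\phi$ is transfer lower semicontinuous in $y$ on $\operatorname{co}A$, for all $A\in\mathcal F(C)$;*

(A4) *if $A\in\mathcal F(C)$, $x,y\in\operatorname{co}A$, and a net $y_\nu\to y$ in $C$ satisfies $\phi(u,y_\nu)\le0$ for all $\nu$ and all $u\in[x,y]$, then $\phi(x,y)\le0$;*

(A5) *$\phi(x_0,\cdot)$ is inf compact for some $x_0\in C$.*

*Then (P) has a solution.*

*Proof.* Suppose not. For each $y\in C$ choose $x_y\in C$ with $\phi(x_y,y)>0$.

*Step 1: a polytope without a solution.* By (A4), each $y\in C$ lies outside the closure of

$$S_y=\{z\in C:\ \phi(u,z)\le0\text{ for all }u\in[x_y,y]\}.$$

The open sets $C\setminus\operatorname{cl}_CS_y$ therefore cover the compact set $K=\operatorname{cl}_C\{z\in C:\phi(x_0,z)\le0\}$. Take a finite subcover, indexed by $y_1,\dots,y_m$, and put

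$$Q=\operatorname{co}\{x_0,\ y_1,\dots,y_m,\ x_{y_1},\dots,x_{y_m}\}.$$

Every $z\in Q$ lies outside $K$ or outside some $S_{y_j}$. In either case $\phi(u,z)>0$ for some $u\in Q$.

*Step 2: the contradiction.* Give the linear span of $Q$ a Euclidean norm $|\cdot|$. Its inclusion into $X$ is continuous, since the vector operations of $X$ are. By Step 1 and (A3), each point of $Q$ is thus the center of a closed ball $B$ of positive radius such that $\phi(a,\cdot)>0$ on $B\cap Q$ for some $a\in Q$. As $Q$ is compact for the norm, finitely many of these balls $B_0,\dots,B_n$ cover it. Let $B_i$ have center $c_i$, radius $r_i$ and associated point $a_i$. Define

$$y(t)=\sum_{i=0}^n t_ia_i,\qquad w_i(t)=t_i\,\Big(\max\big\{0,\ |y(t)-c_i|^2-r_i^2\big\}\Big)^3. \tag{3.1}$$

The functions $w_i$ are $C^2$ on $\mathbb R^{n+1}$. For $t\in\Delta_n$ we have $y(t)\in Q$, $w_i(t)\ge0$, and

$$w_i(t)>0\iff t_i>0\ \text{ and }\ y(t)\notin B_i .$$

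Given $t\in\Delta_n$, apply (A2) to $\{a_i:t_i>0\}$ and then use (A1). This gives an index $i$ with $t_i>0$ and $\phi(a_i,y(t))\le0$. Then $y(t)\notin B_i$, so $w_i(t)>0$. Hence the $w_i$ have no common zero on $\Delta_n$.

By Lemma 3.1, they are all positive at some $t\in\Delta_n$. The point $y(t)\in Q$ then lies in none of the balls $B_i$, a contradiction. □

**Remark 3.3.** Step 1 is the reduction of [2] and [5], written in terms of open covers. The simplification lies in Step 2 and the telescoping proof of Lemma 3.1. Since (A3) is a local condition, we may work with balls, so the functions (3.1) are $C^2$ from the outset and nothing has to be approximated. The factors $t_i$ supply the boundary condition, so no retraction is needed.

**Remark 3.4.** Theorem 3.2 contains Brouwer's theorem. Indeed, let $f$ be a continuous self-map of a nonempty compact convex set $C\subset\mathbb R^d$. Then $\phi(x,y)=\psi(x,y)=\langle f(y)-y,\,x-y\rangle$ satisfies (A1)–(A5), and taking $x=f(\bar y)$ in (P) gives $f(\bar y)=\bar y$. Any proof of Theorem 3.2 must therefore prove or quote a result of this strength. Here that work is done in full in Lemma 3.1.

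**Remark 3.5.** The same argument proves the intersection lemma [8, Lemma 3.1]. It states that a map $F:C\to2^C$ satisfies $\bigcap_{x\in C}F(x)\neq\emptyset$ under the following conditions:

(i) $\operatorname{cl}_CF(x_0)$ is compact for some $x_0\in C$;

(ii) $\operatorname{co}A\subset\bigcup_{x\in A}F(x)$ for all $A\in\mathcal F(C)$;

and, for every $T=\operatorname{co}A$ with $x_0\in A\in\mathcal F(C)$,

(iii) if $x,y\in T$ and $y\notin F(x)$, then $y\notin\operatorname{cl}_T(F(a)\cap T)$ for some $a\in T$;

(iv) $T\cap\operatorname{cl}_C\big(\bigcap_{x\in T}F(x)\big)=T\cap\bigcap_{x\in T}F(x)$.

To see this, let $\phi(x,y)=\psi(x,y)$ equal $0$ if $y\in F(x)$ and $1$ otherwise. Then (A1), (A2) and (A5) hold. In Step 1, replace $[x_y,y]$ by $\operatorname{co}\{x_0,x_y,y\}$. Condition (iv) gives $y\notin\operatorname{cl}_CS_y$, which was the only use of (A4). The polytope $Q$ contains these triangles for $y=y_1,\dots,y_m$, so the conclusion of Step 1 holds. Since $x_0\in Q$, condition (iii) gives (A3) on $Q$, and Step 2 applies unchanged.
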